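# The Expressive Power of Fast-Mixing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Models whose Markov chains mix quickly admit efficient inference, but it has been unclear how much they can express. We show that any distribution with a sampling circuit of size $s$ can be approximately read off, by majority votes, from an Ising model whose Gibbs sampler relaxes in $O(s^{2+\eta})$ sweeps, for any $\eta>0$. This holds at every fixed degree and temperature beyond the tree uniqueness threshold, and it fails inside the uniqueness region. Strong Doeblin chains, which add random restarts, need a number of sweeps only linear in the depth of the circuit. For black-box samplers the quadratic gap is inherent: no reversible chain avoids it, whatever auxiliary variables it uses.

## 1 Introduction

Fast mixing and expressive power are usually thought to pull in opposite directions. The standard way to secure the first is to keep interactions weak (Domke and Liu, 2013; Domke, 2015), which rules out strong dependence. The standard way to secure the second is to compile a computation into an energy function (Bogdanov et al., 2008; Crosson et al., 2010), which gives no control over mixing.

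Steinhardt and Liang (2015) proposed building the mixing time into the model. Given a Gibbs sampler $A$ and a simple distribution $u$, they take as their model the stationary distribution of the *strong Doeblin chain*

$$\tilde A(y'\mid y)=(1-\epsilon)A(y'\mid y)+\epsilon\,u(y'),\tag{1}$$

which mixes in $O(1/\epsilon)$ steps. They show that the resulting family $\tilde{\mathcal F}$ approximately contains the family $\mathcal F_0$ of models whose own chains mix quickly, and they describe such distributions as "computationally accessible". This leaves two questions: (i) which efficiently samplable distributions do these families miss, and (ii) what do restarts add?

We answer both questions for models with hidden variables. For concreteness, consider Ising models of maximum degree $\Delta$ with couplings at most $\beta$ in absolute value. Our first result is that $\mathcal F_0$ misses nothing once $(\Delta-1)\tanh\beta>1$. For instance, degree 3 and couplings at most $0.55$ suffice to reproduce every polynomial-time sampler, with polynomial mixing from every initial state. Our second result is that restarts save a quadratic factor that no reversible chain can recover. The table summarizes the bounds at fixed accuracy, for a sampler of size $s$ and depth $D$.

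| Chain | Setting | Cost |
|---|---|---|
| Gibbs sampler | $(\Delta-1)\tanh\beta<1$ | cannot produce two equal fair bits |
| Gibbs sampler | $(\Delta-1)\tanh\beta>1$ | $O(s^{2+\eta})$ sweeps |
| Gibbs sampler with restarts | bounded degree and weights | $O(D)$ sweeps |
| any reversible chain | a black-box sampler with $s=\tilde O(D)$ | $\tilde\Omega(s^2)$ parallel steps |

Section 2 sets up the problem. Section 3 proves universality and shows that its threshold is sharp. Section 4 analyzes restarts and gives the lower bound. The main text states each result with the idea behind it, and the appendix contains the proofs.

## 2 Sampling with Hidden Spins

A *sampler* is a Boolean circuit $\mathcal C$ whose inputs are independent fair bits. Its gates are AND, OR and NOT, with fan-in and fan-out at most two. It has $s$ nodes and depth $D\ge1$. Some distinct nodes are marked as outputs, and $p_{\mathcal C}$ is their joint law.

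Let $\mathcal I(\Delta,\beta)$ be the class of Ising models

$$\pi(y)\propto\exp\Big(\sum_{ij\in E}J_{ij}y_iy_j+\sum_ih_iy_i\Big),\qquad y\in\{\pm1\}^n,$$

with maximum degree at most $\Delta$, $|J_{ij}|\le\beta$ and $|h_i|\le1$. A distribution on spins *$\delta$-represents* $\mathcal C$ if there are disjoint sets of spins, one per output, whose majorities have a joint law within total variation distance $\delta$ of $p_{\mathcal C}$. Throughout, $\delta\le1/2$.

The Gibbs sampler $A$ resamples one uniformly chosen variable, and a *sweep* is $n$ such steps. The *relaxation time*, in sweeps, is $\tau=1/(n(1-\lambda_2(A)))$. Write $\nabla_iF(y)$ for the change in $F$ when bit $i$ is flipped, and let $\kappa(\pi)$ be the least constant such that

$$\operatorname{Var}_\pi F\le\kappa(\pi)\sum_i\mathbb E_\pi(\nabla_iF)^2\quad\text{for all }F.$$

If one flip changes $\pi$ by a bounded factor, then $\tau$ and $\kappa(\pi)$ agree up to constants. In that case the chain comes within $\delta$ of $\pi$ from any state in $O(\tau(n+\log\frac1\delta))$ sweeps (Levin et al., 2009).

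**Simple example.** Suppose a sampler writes $s$ bits in order, drawing $y_j$ from $p(\cdot\mid y_{<j})$. Append dummy bits to make $8s$ in all, and let each variable also take a blank value. Allow only configurations in which $t$ written bits are followed by blanks, and give them weight $w^t\prod_{j\le t}p(y_j\mid y_{<j})$. Under Gibbs sampling, $t$ is a random walk that moves about once per sweep, with odds $w:1$ of moving up.

If $w=1$, then $t$ is uniform at equilibrium, so the sample is complete with probability at least $7/8$. The chain forgets its past whenever $t$ reaches zero, so it mixes in $O(s^2)$ sweeps. If $w=4$, erasing takes exponential time, but a run from the blank state writes a correct sample in $O(s)$ sweeps. Restarting from that state therefore gives a strong Doeblin chain that mixes in $O(s)$ sweeps.

This example depends on hard constraints. With bounded weights, a constant fraction of the constraints are violated at equilibrium, so neither the written bits nor the position $t$ can be trusted.

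## 3 Universality of Fast-Mixing Models

Our main theorem says that bounded weights cost almost nothing.

**Theorem 1.** *Let $\Delta\ge3$, $(\Delta-1)\tanh\beta>1$ and $\eta>0$. Every sampler of size $s$ is $\delta$-represented by a model in $\mathcal I(\Delta,\beta)$ with*

$$n=O\big(s\log^3(s/\delta)\big)\quad\text{and}\quad\tau=O\big(s^{2+\eta}\delta^{-1-\eta}\big).$$

*The constants depend only on $\Delta,\beta,\eta$.*

The same models make $\tilde{\mathcal F}$ universal for any $u$, by taking $1/\epsilon$ to be a large enough polynomial. The condition on $\beta$ is sharp, as follows from known results on the uniqueness region:

**Proposition 2.** *If $(\Delta-1)\tanh\beta<1$, there is a $\delta>0$ such that no model in $\mathcal I(\Delta,\beta)$, of any size, $\delta$-represents two equal fair bits.*

The exponent of $\delta$ is also optimal up to $\eta$, for this number of spins. To leave the event that two equal fair outputs are both $+1$, the chain must enter the event that they differ. That event has mass at most $\delta$, which forces $n\tau=\Omega(1/\delta)$.

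Theorem 1 also determines the complexity of inference under a promise of fast mixing.

**Corollary 3.** *For $\Delta,\beta$ as in Theorem 1, there is a $c>0$ for which the following problem is promise-BPP-complete. Given a model in $\mathcal I(\Delta,\beta)$ with rational parameters and $\tau\le n^3$, and a set of spins, decide whether their mean magnetization is at least $c$ or at most $-c$.*

Thus a deterministic polynomial-time algorithm for the marginals of all fast-mixing models of degree 3 would derandomize all of promise-BPP.

We prove Theorem 1 in two steps. We first build a fast-mixing Markov random field with large but bounded interactions. We then simulate it exactly in $\mathcal I(\Delta,\beta)$.

### 3.1 A clock at constant temperature

The position $t$ of the simple example will be replaced by a domain wall in a thin magnetic strip. Let $\zeta>0$ be a small constant, to be chosen in terms of $\eta$. Set $\alpha=1/100$, let $N=\Theta(\log(s/\delta))$ be odd with a large enough constant, and let

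$$m=1+\left\lceil\frac{\log(8sN/\delta)}{\log(1/(272\zeta))}\right\rceil.$$

We use a $d$-regular bipartite multigraph on $N+N$ vertices, with $d$ an absolute constant, that has the following property.

**(E)** For any set of at most $\alpha N$ vertices on either side, all but $\alpha N/1000$ vertices on the other side send at most a $2\alpha$ fraction of their edges into the set.

By Chebyshev's inequality, (E) holds if the normalized second singular value is at most $\alpha/32$. Such graphs can be constructed for every $N$ (Arora and Barak, 2009, Chapter 21).

**Wires.** List the nodes of $\mathcal C$ in topological order and give each a *block* of $N$ wires. Join the block of each gate to the blocks of its inputs by copies of the expander. Each wire then has at most $2d$ in-neighbors and $2d$ out-neighbors.

**Clock.** Take a grid with $m$ rows, divided from left to right into *cells* of $2m+1$ columns, one cell for each wire in order. The grid has $M=sNm(2m+1)$ sites. The top site in the middle column of a cell is the *tap* of its wire. The $N$ cells of a block form a *segment*.

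Site $t$ holds $z_t=(c_t,b_t)\in\{\pm1\}^2$, a *control bit* and a *seed bit*. An extra root vertex holds only a control bit and is joined to every site in the first column. An edge inside a segment is *satisfied* if its endpoints agree in both bits. Any other edge is satisfied if they agree in the control bit. Let

$$\mu(z)\propto\zeta^{\#\{\text{unsatisfied edges}\}},$$

and let $\mu^\pm$ be $\mu$ conditioned on the root being $\pm1$.

**The model.** Call a wire *live* if the control bit at its tap is $+1$. Define the intended value $G_j$ of wire $j$ as follows:

- If $j$ is not live, then $G_j=+1$.
- If $j$ is live and belongs to an input, then $G_j$ is the seed bit at its tap.
- If $j$ is live and belongs to a gate, take the majority over its edges into each input block, with ties going to $+1$, and apply the gate.

Let $\pi_0$ be the law of $(z,x)$, where

$$z\sim\mu^+,\qquad x_j=\xi_jG_j,\tag{2}$$

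and the $\xi_j$ are independent signs equal to $-1$ with probability $1/1000$. This law is proportional to a product of positive factors from a finite list, and each bit lies in a bounded number of factors.

We need two properties of the clock. The first says that it is reliable.

**Lemma 4.** *A sample from $\mu^\pm$ can be coupled with an event $\mathsf{Long}$ and a random set of suspect taps so that:*

*(a) $\mathbb P[\mathsf{Long}]\le\delta/4$, and taps are suspect independently, each with probability at most $100\zeta$.*

*(b) Outside $\mathsf{Long}$, every non-suspect tap has the root's control bit, and the non-suspect taps of each segment share one seed bit.*

*(c) Given the suspect set and the complement of $\mathsf{Long}$, these shared bits are independent and fair.*

The second is a Doeblin condition in space: whatever lies to the left of a site, the clock can switch off to its right. Number the sites column by column.

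**Lemma 5.** *Let $K=2(4/\zeta)^{m+1}$. For every $t\ge0$ and every $z$,*

$$\mu^+(z_{>t}\mid z_{\le t})\ge K^{-1}\mu^-(z_{>t}).$$

Both bounds are governed by the weight $\zeta^m$ of a wall across the strip. For small $\zeta$, walls are therefore rare enough for Lemma 4 while $K$ is only slightly larger than $s/\delta$.

**Proposition 6.** *The model $\pi_0$ can be coupled with a run of $\mathcal C$ so that, with probability at least $1-\delta/2$, all but $\alpha N$ wires in every block carry the value of their node. If $\zeta$ is small enough in terms of $\eta$, then $\kappa(\pi_0)=O(s^{2+\eta}\delta^{-1-\eta})$.*

The idea is to sweep a wall from right to left, erasing the computation in reverse order. Few wires behind the wall are live, so erasing one wire disturbs only a small cluster. The sweep has $M$ steps, and Lemma 5 bounds the congestion of each by about $K$.

### 3.2 Exact simulation near the threshold

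Approximating each factor of $\pi_0$ to constant accuracy would not be enough. The errors could add up along the strip, biasing the seeds or trapping the wall. We therefore need an exact reduction.

**Proposition 7.** *Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There is a $\rho>0$, depending only on $\Delta$ and $\beta$, with the following property. Let $\pi_0$ be any law on $n_0$ bits that is proportional to a product of positive factors from a fixed finite list, with each bit in a bounded number of factors.*

*Then some $\pi\in\mathcal I(\Delta,\beta)$ has $O(n_0)$ spins and $\kappa(\pi)=O(1+\kappa(\pi_0))$. It contains spins $t_1,\dots,t_{n_0}$ with exactly the following law: draw $\sigma\sim\pi_0$, then draw the $t_v$ independently with means $\rho\sigma_v$.*

We store each bit in the phase of a constant-size graph due to Sly and Sun (2014), whose ports are nearly independent noisy copies of the phase. A second network, of degree 3, cancels the remaining dependence exactly.

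## 4 The Power of Restarts

With restarts, the chain no longer has to erase its own work. It can run downhill and evaluate all gates at a given depth together.

**Theorem 8.** *For every sampler of size $s$ and depth $D$, there is a strong Doeblin chain (1) on $n=O(s\log(s/\delta))$ spins, with $1/\epsilon=2000\,Dn/\delta$, whose stationary distribution $\delta$-represents the sampler. Here $A$ is the Gibbs sampler of an Ising model whose degree, couplings and fields are bounded by absolute constants. Under $u$, each spin is constant or is a possibly negated copy of one fair input bit.*

The obstacle is that couplings are symmetric, so gates push back on their inputs. We split each gate into a sensitive detector and an insensitive driver, which lets signals travel only forward.

### 4.1 A lower bound for all reversible chains

Could a better encoding achieve linear cost without restarts? We rule this out when the sampler is a black box.

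Let $f:[R]\times[D]\times[W]\to[W]$ be a table. Draw a row $i$ uniformly, set $a_0=1$ and $a_j=f(i,j,a_{j-1})$, and let $p_f$ be the law of $(i,a_D)$. Following one pointer per step, with restarts at rate $\epsilon=1/(4D)$, gives a strong Doeblin chain whose output is within $1/4$ of $p_f$.

A *black-box chain* consists of a finite set $\Omega$, a readout map on $\Omega$, and a kernel $P_f$ on $\Omega$ for each table $f$. We require one randomized algorithm that, given any state $x$, samples $P_f(\cdot\mid x)$ to within total variation $1/W$. It may make $q\ge1$ queries to $f$ in $L$ adaptive rounds. Neither its running time nor the size of $\Omega$ is restricted.

**Theorem 9.** *Let $R\ge100qD^2$ and $W=R^3$. Suppose that every $P_f$ is irreducible and reversible, with stationary readout within total variation $1/4$ of $p_f$. Then for some $f$,*

$$\frac1{1-\lambda_2(P_f)}\ge\frac{D^2}{8L^2\log_2^2R}.$$

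A reversible chain with spectral gap $\gamma$ can be projected onto its stationary distribution by a polynomial of degree about $\gamma^{-1/2}$. We apply this polynomial to the equilibrium of a slightly different table. The result must reveal the end of a new pointer chain, which a polynomial of degree much less than $D/L$ cannot do.

A whole Gibbs sweep takes few rounds, so the bound applies to sweeps.

**Corollary 10.** *Fix $c\ge1$, and let $R=\Theta(D^{c+3})$ and $W=R^3$. Consider a factor graph with at most $D^c$ variables over a bounded alphabet, all degrees at most $\log^cD$, and factors that can each be evaluated with one query. Suppose that for every $f$ its Gibbs sampler is irreducible on a fixed state space, with stationary readout within $1/4$ of $p_f$. Then $\tau\ge D^2/\log^{O(1)}D$ for some $f$.*

This is tight up to logarithms. Take $R$ to be a power of two, and apply the simple example to the $s=O(D\log D)$ bits of $(i,a_0),\dots,(i,a_D)$. Flip each bit with probability $1/(10s)$ as it is written, so that the chain is irreducible. The model satisfies the hypotheses with $c=2$. It mixes in $\tilde O(D^2)$ sweeps without restarts, and its tilted version mixes in $\tilde O(D)$ sweeps with them.

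## 5 Discussion

With hidden variables, fast mixing excludes no efficiently samplable distribution. Enforcing it by staying strictly inside the uniqueness region excludes even two equal bits. Restarts do not enlarge what can be done in polynomial time, but they remove a quadratic cost of detailed balance.

Several limitations remain. These are results about representation, with large constants, and they do not say how to learn the models. Theorem 1 bounds the relaxation time, and our bound on worst-case mixing is larger by a factor of $n$. The lower bound is for black-box samplers and is not an unconditional statement about Boolean circuits. We have not extended Theorem 8 down to the uniqueness threshold, or treated the critical case $(\Delta-1)\tanh\beta=1$.

**Related work.** The closest construction is that of Crosson et al. (2010), who realize fault-tolerant circuits as Gibbs distributions at constant temperature. The change of variables in (2) appears in their work, which does not bound the time to reach equilibrium. Bogdanov et al. (2008) and Risteski and Vuong (2026) embed circuits in graphical models to prove hardness, the latter in near-critical Ising models. In the quantum setting, Rouzé et al. (2024) obtain universal computation with polynomial thermalization at an inverse temperature that grows with the system. Bergamaschi et al. (2024) work at constant temperature with shallow circuits. To our knowledge, no earlier result represents arbitrary samplers at constant temperature with polynomial mixing.

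The simple example is the backtracking walk of Sinclair and Jerrum (1989), and is also a Brownian computer in the sense of Bennett (1982). Restoring noisy wires with expanders follows von Neumann (1956) and Pippenger (1985). Our analysis of the clock combines the coupling of Edwards and Sokal (1988), a Peierls argument, and paths like those in the cutwidth bound of Berger et al. (2005). Phase gadgets at the uniqueness threshold originate with Sly (2010). For noiseless computation with symmetric weights, see Orponen (1996).

Quadratic savings from non-reversibility are known for lifts of a given chain (Diaconis et al., 2000; Chen et al., 1999), and diffusive slowdown is familiar for particular Brownian computers. Theorem 9 instead covers every reversible encoding of a sampling problem. Its proof borrows the Chebyshev expansion of Carne (1985), the walk operator of Szegedy (2004) as used by Apers and Sarlette (2019), and the hybrid argument of Bennett et al. (1997), which Unruh (2015) adapted to iterated hashing.

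## A Proofs for Section 3

We use two elementary facts. First, in a graph of maximum degree $r$, at most $(er)^k$ connected sets of size $k$ contain a given vertex. Second, let $Q$ be a subcube with free coordinates $U$, on which $\max\pi\le\Lambda\min\pi$. Writing $\operatorname{osc}_QF=\max_QF-\min_QF$, we have

$$\pi(Q)(\operatorname{osc}_QF)^2\le|U|\,2^{|U|}\Lambda\sum_{y\in Q}\pi(y)\sum_{i\in U}(\nabla_iF(y))^2.\tag{3}$$

To see this, join the two extreme points by at most $|U|$ flips, apply Cauchy–Schwarz, and use $\pi(Q)\le2^{|U|}\Lambda\pi(y)$.

**Proof of Lemma 4.** Write the weight of each edge as $\zeta+(1-\zeta)\mathbf 1[\text{satisfied}]$ and expand the product. This gives a random set $\omega$ of *open* edges with

$$\mathbb P[\omega]\propto(1-\zeta)^{|\omega|}\zeta^{|E\setminus\omega|}\,|\mathrm{Sol}(\omega)|,$$

where $\mathrm{Sol}(\omega)$ is the set of configurations satisfying $\omega$. Given $\omega$, the configuration is uniform on $\mathrm{Sol}(\omega)$. Negating all control bits preserves this set, so conditioning on the root does not change the law of $\omega$.

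Over $\mathbb F_2$, the set $\mathrm{Sol}(\omega)$ is a subspace and each edge imposes at most two equations. So, given all other edges, an edge is closed with probability at most $4\zeta/(4\zeta+1-\zeta)\le4\zeta$. Revealing edges one at a time, we can couple the closed edges to lie within a set of *bad* edges, each edge being bad independently with probability $4\zeta$. We then draw $z$ given $\omega$, independently of the bad set.

Call two edges adjacent if they border a common bounded face. Each edge has at most six neighbors. Let $\mathsf{Long}$ be the event that there is a connected set of $m$ bad edges. Call a tap *suspect* if, for some $l\ge1$, its cell contains a connected set of $l$ bad edges that includes one of the $l$ horizontal edges immediately to the right of the tap. There are at most $2M\le2sN4^m$ edges, so

$$\mathbb P[\mathsf{Long}]\le2M(68\zeta)^m\le\delta/4,\qquad\mathbb P[\text{suspect}]\le\sum_{l\ge1}l(68\zeta)^l\le100\zeta.$$

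Different taps depend on disjoint sets of edges, which proves (a).

Suppose $\mathsf{Long}$ fails. Let $H$ be either the whole graph or one segment, and let $X$ be a minimal edge cut of $H$ consisting of bad edges. In the planar dual, $X$ is a cycle and visits the outer face at most once. Thus $X$ is connected, and so $l=|X|<m$.

Some row of $H$, together with its root edge if present, therefore avoids $X$. Let $U$ be the side of the cut that does not contain this row. Every column meeting $U$ contains an edge of $X$. Since $U$ is connected and avoids the root, it lies within $l$ consecutive columns. If $U$ contains a tap, then $X$ lies in that tap's cell and includes one of the $l$ edges to its right, so the tap is suspect.

It follows that open edges join each non-suspect tap to the root. They also join any two non-suspect taps of a segment within that segment. This gives (b). Given $\omega$ and the bad set, the open clusters within segments have independent fair seed bits, which gives (c). ∎

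**Proof of Lemma 5.** Split the graph into a left part, consisting of the root and sites $1,\dots,t$, and a right part. At most $m+1$ edges cross between them. Let $Z_1$, $Z_2$ and $Z$ be the partition functions of the two parts and of the whole graph. Let $w(z_{>t})$ be the weight of the edges inside the right part. The crossing edges contribute a factor between $\zeta^{m+1}$ and $1$, so

$$\mu^+(z_{>t}\mid z_{\le t})\ge\zeta^{m+1}\frac{w(z_{>t})}{Z_2},\qquad\mu^-(z_{>t})\le2\mu(z_{>t})\le\frac{2Z_1w(z_{>t})}{Z}.$$

By the expansion above, the model on any subgraph is a mixture of uniform distributions on subspaces. An additional edge is therefore satisfied with probability at least $1/4$. Adding the crossing edges one at a time gives $Z\ge4^{-(m+1)}Z_1Z_2$, and the lemma follows. ∎

**Proof of Proposition 6.** *Correctness.* Call a wire *faulty* if its tap is suspect or $\xi_j=-1$. Wires are faulty independently with probability at most $\alpha/4$. By a Chernoff bound, except with probability $\delta/4+se^{-\alpha N/12}\le\delta/2$, the event $\mathsf{Long}$ fails and every block has at most $\alpha N/2$ faulty wires.

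Conditioned on this, the shared seeds are independent and fair, and we use them as the inputs of $\mathcal C$. An input block then has at most $\alpha N/2$ wrong wires. By induction and (E), a gate block has at most $\alpha N/2+2\alpha N/1000\le\alpha N$ wrong wires.

*The path.* Call $z_{>t}$ *quiet* if the live wires with taps after $t$ contain no connected set of size $k$ in the undirected wire graph, where

$$k=\left\lceil\frac{\log(4sN)}{\log(1/(400ed\zeta))}\right\rceil.$$

Under $\mu^-$, every live wire has a suspect tap unless $\mathsf{Long}$ occurs. The whole configuration is therefore quiet with probability at least $1-\delta/4-sN(400ed\zeta)^k\ge1/2$.

Equation (2) is a bijection from pairs $(z,\xi)$ to pairs $(z,x)$. Regard $\xi_j$ as stored at the tap of wire $j$. Draw $(z,\xi)$ as in (2). Independently draw $(z',\xi')$, with $z'$ from $\mu^-$ conditioned on being quiet and $\xi'$ distributed as $\xi$.

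Let $Y^t$ be the image under the bijection of the hybrid that uses $(z,\xi)$ at sites up to $t$ and $(z',\xi')$ at later sites. Then $Y^M\sim\pi_0$, and $Y^0$ is independent of $Y^M$. Hence

$$\operatorname{Var}_{\pi_0}F\le\mathbb E\big(F(Y^M)-F(Y^0)\big)^2\le M\sum_{t=1}^M\mathbb E\big(F(Y^t)-F(Y^{t-1})\big)^2.\tag{4}$$

By Lemma 5, the law of each $Y^t$ is at most $2K\pi_0$ pointwise.

*One step.* Let $U_t$ contain the two bits at site $t$. If $t$ is the tap of wire $j$, add $j$ and every wire reachable from $j$ by a directed path whose later wires are all live. Then $Y^t$ and $Y^{t-1}$ agree outside $U_t$.

The set $U_t$ depends only on $z_{>t}$ and contains none of those bits. When $z_{>t}$ is quiet, $|U_t|\le r:=3+2dk$. The configurations with quiet $z_{>t}$ are thus partitioned into subcubes with free coordinates $U_t$, and $Y^t$ and $Y^{t-1}$ lie in the same one.

Flipping a wire changes at most $2d+1$ wire factors, each by a factor of at most $1000$. Flipping a site bit changes at most four edge weights and one wire factor. So (3) applies with $\Lambda=\zeta^{-8}C^r$ for an absolute constant $C$, and the $t$-th term of (4) is at most

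$$2Kr2^r\Lambda\ \mathbb E_{\pi_0}\Big[\mathbf 1[z_{>t}\text{ quiet}]\sum_{i\in U_t}(\nabla_iF)^2\Big].$$

*Summing the steps.* Fix a configuration and a bit $i$. We claim that at most $r$ values of $t$ have $z_{>t}$ quiet and $i\in U_t$. For a site bit there is at most one. For a wire, let $t_0$ be the least such value. Every such $t$ is the tap of $i$, or the tap of an in-neighbor of the component of $i$ among the live wires after $t_0$. That component has fewer than $k$ wires, which proves the claim. Therefore

$$\kappa(\pi_0)\le2MKr^2(2C)^r\zeta^{-8}.$$

Here $M=O(s\log^3(s/\delta))$. By the choices of $m$ and $k$, we have $K=O((sN/\delta)^{1+\eta'})$ and $r^2(2C)^r=O((sN)^{\eta'})$, where $\eta'\to0$ as $\zeta\to0$. Taking $\zeta$ small completes the proof. ∎

Proposition 7 needs two more lemmas. The first shows that small groups of hidden bits do not affect relaxation.

**Lemma 11.** *Let $\pi(v,h)\propto\prod_lf_l(v,h_l)$, where the $h_l$ are disjoint groups of bits. Suppose that each $f_l$ involves boundedly many bits, each bit occurs in boundedly many $f_l$, and one flip changes $\pi$ by a bounded factor. Then the marginal $\bar\pi$ of $v$ satisfies $\kappa(\bar\pi)\le\kappa(\pi)=O(1+\kappa(\bar\pi))$.*

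*Proof.* For the first inequality, consider functions of $v$ alone. For the second, let $G=\mathbb E[F\mid v]$, and write $O_U$ for the oscillation of $F$ on the subcube through $(v,h)$ with free coordinates $U$. The groups are independent given $v$, so the Efron–Stein inequality gives $\mathbb E\operatorname{Var}(F\mid v)\le\sum_l\mathbb E\,O_{h_l}^2$.

Let $U_i$ consist of a visible bit $i$ and the groups whose factors involve it. Flipping $i$ leaves the conditional law of all other groups unchanged, so $\mathbb E(\nabla_iG)^2\le\mathbb E\,O_{U_i}^2$. Thus

$$\operatorname{Var}F\le\sum_l\mathbb E\,O_{h_l}^2+\kappa(\bar\pi)\sum_i\mathbb E\,O_{U_i}^2.$$

The sets $h_l$ and $U_i$ have bounded size and bounded overlap, so (3) finishes the proof. ∎

A *gadget* is a model in $\mathcal I(\Delta,\beta)$ with distinguished *terminals* that carry no field. It *realizes* a function if summing its weight over the other spins gives a positive multiple of that function. Write $\theta=\tanh\beta$ and $t_S=\prod_{i\in S}t_i$. Attaching a new terminal to each old one by an edge of coupling $\beta$ applies the linear map $\mathcal N:t_S\mapsto\theta^{|S|}t_S$ to the realized function.

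**Lemma 12.** *For each $k$, the following functions are realized by gadgets of maximum degree 3 whose terminals have degree 1:*

*(a) $1+at_1\cdots t_k$, for all sufficiently small $|a|$;*

*(b) every function on $\{\pm1\}^k$ sufficiently close to $1$.*

*Proof.* (a) It suffices to realize one nonzero $a$, since an extra edge in series with one terminal multiplies $a$ by any chosen number in $[-\theta,\theta]$. For $k=1$, use a neighbor with a field. For $k=2$, use an edge.

For $k=3$, join spins $y_1,y_2,y_3$ by a small coupling $J$ to a hub with field $1$. Up to a constant, summing out the hub adds to the log-weight

$$\log\cosh\big(1+J(y_1+y_2+y_3)\big)=c_0+c_1\sum_iy_i+c_2\Sigma+c_3y_1y_2y_3,$$

where $\Sigma=\sum_{i<j}y_iy_j$. As $J\to0$, we have $c_1,c_2\to0$ and $c_3/J^3\to(\log\cosh)'''(1)\ne0$. We cancel $c_1$ with fields on the $y_i$.

Since $\Sigma$ takes only two values, $e^{-c_2\Sigma}\propto1+b\Sigma$ for a small $b$. A triangle with equal couplings realizes $1+b'\Sigma$ for every small $b'$. Joining its corners to the $y_i$ with coupling $\beta$ contributes $1+\theta^2b'\Sigma$, so the choice $b'=b/\theta^2$ cancels $c_2$. Finally, attach a terminal to each $y_i$ with coupling $\beta$. All degrees are at most 3, and the gadget realizes $1+\theta^3\tanh(c_3)\,t_1t_2t_3$.

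For $k>3$, identify one terminal of a gadget for $k-1$ with one terminal of a gadget for 3, and sum it out.

(b) List the nonempty subsets of $[k]$ as $S_1,\dots,S_r$. Attach to each terminal a path of $r$ new spins with couplings $\beta$. On the $l$-th spins of these paths, use (a) to place the factor $F_l=1+a_lt_{S_l}$. The gadget realizes

$$\mathcal N\big(F_1\,\mathcal N(F_2\cdots\mathcal N(F_r))\big)=1+\sum_la_l\theta^{l|S_l|}t_{S_l}+O(\|a\|^2).$$

Divide this function by its mean. The map from $a$ to the $r$ nonconstant Fourier coefficients has an invertible diagonal derivative at $0$. By the inverse function theorem, its image contains a neighborhood of $0$. ∎

**Proof of Proposition 7.** Define

$$\Psi_{k,\rho}(t)=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^k\frac{1+\rho\sigma t_i}2.$$

We use the following result of Sly and Sun (2014, Proposition 4.2). If $(\Delta-1)\tanh\beta>1$, there is a $\rho_0\in(0,1)$ such that, for each $k$, there are graphs of maximum degree $\Delta$ with $k$ vertices of degree $\Delta-1$ whose joint law, at zero field and coupling $\beta$, is arbitrarily close to $\Psi_{k,\rho_0}$. Their statement concerns a bipartite antiferromagnet conditioned on its phase. Negating one side and averaging the two phases gives this form.

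Fix $\rho\in(0,\rho_0\theta]$. Attach a terminal to each of the $k$ vertices with coupling $\operatorname{artanh}(\rho/\rho_0)$. This realizes a function $\Psi'$ arbitrarily close to $\Psi_{k,\rho}$. Once it is close enough, Lemma 12(b) realizes $\Psi_{k,\rho}/\Psi'$ on the same terminals. So $\Psi_{k,\rho}$ is realized exactly, for every $k$, with terminals of degree 2.

Next, expand the logarithm of each factor of $\pi_0$ in monomials $\sigma_S$. Since $e^{c\sigma_S}\propto(1+\tanh(c/r)\sigma_S)^r$ for every positive integer $r$, we can write $\pi_0$, up to normalization, as a product of terms $1+a\rho^{|S|}\sigma_S$. Each $a$ can be taken small enough for Lemma 12(a), with each bit occurring in fewer than $k$ terms for some constant $k$.

Give each bit $v$ new spins $t_{v,1},\dots,t_{v,k}$, called its ports. Assign each term its own port of every $v\in S$, and let $t_v$ be an unused port of $v$. Define

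$$\pi_1(\sigma,t)\propto\prod_{v,i}(1+\rho\sigma_vt_{v,i})\prod_{\text{terms}}\Big(1+a\prod_{\text{assigned ports}}t_{v,i}\Big).$$

Summing out the ports gives $\pi_0$. Hence the spins $t_v$ have the required law, and $\kappa(\pi_1)=O(1+\kappa(\pi_0))$ by Lemma 11.

Summing out $\sigma$ instead gives one factor $\Psi_{k,\rho}$ per bit and one parity factor per term. Replace each by its gadget to obtain $\pi$. Every port has degree at most $2+1$, so $\pi\in\mathcal I(\Delta,\beta)$. The gadgets come from a finite list, so there are $O(n_0)$ spins. Finally, $\pi$ and $\pi_1$ have the same marginal on the ports, and passing to a marginal cannot increase $\kappa$. Lemma 11 then gives $\kappa(\pi)=O(1+\kappa(\pi_1))$. ∎

**Proof of Theorem 1.** Apply Proposition 7 to the model of Proposition 6, which has $O(M)$ bits. Read each output as the majority of the spins $t_v$ over its block. If at most $\alpha N$ wires in the block are wrong, Hoeffding's inequality shows that this majority is wrong with probability at most $e^{-\rho^2N/8}$. For a large enough constant in $N$, this is at most $\delta/(2s)$. The total error is at most $\delta$. ∎

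**Proof of Proposition 2.** Under any pinning, the influence $\pi(y_j=1\mid y_i=1)-\pi(y_j=1\mid y_i=-1)$ is half the derivative of the log-odds of $y_i$ with respect to $h_j$. Differentiate the recursion on the self-avoiding walk tree (Weitz, 2006; Chen et al., 2020). Each edge contributes a factor of absolute value at most $\theta=\tanh\beta$. The total absolute influence of $i$ is therefore at most $\sum_{l\ge1}\Delta(\Delta-1)^{l-1}\theta^l<\infty$, so the model is spectrally independent. Its conditional marginals are also bounded below.

Blanca et al. (2021, Theorem 1.7) show that, at bounded degree, these two properties imply block factorization of entropy with a constant independent of $n$. For the two blocks $B$ and $B^c$, its linearization reads

$$\operatorname{Var}F\le C\big(\mathbb E\operatorname{Var}(F\mid y_{B^c})+\mathbb E\operatorname{Var}(F\mid y_B)\big).$$

Let $F$ and $G$ be the two $\pm1$ outputs, and let $B$ be the set that defines $F$. The last term vanishes, and $G$ is a function of $y_{B^c}$. Hence $1-4\delta^2\le\operatorname{Var}F\le C\,\mathbb E(F-G)^2\le4C\delta$, which fails for small $\delta$. ∎

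**Proof of Corollary 3.** Gibbs sampling places the problem in promise-BPP. For hardness, take a randomized computation with error $1/100$, fix its input, and apply Theorem 1 with $\delta=1/100$ and $\eta=1/2$. Pad the circuit so that $\tau\le n^3$. The output set then has mean magnetization at least $0.9\rho$ or at most $-0.9\rho$, according to the answer.

It remains to compute rational parameters. We may take $\beta$, $\rho$ and $\zeta$ rational, so that the target function of each gadget is explicit. A gadget has a bounded number of parameters, so a polynomial-time grid search realizes its target to within a factor $1\pm n^{-2}$. This changes the law of the ports by a factor $1\pm O(1/n)$ pointwise. By Lemma 11, the bound on $\tau$ changes by only a constant factor. We can therefore take $c=\rho/2$. ∎

## B Proofs for Section 4

**Proof of Theorem 8.** By computing each node together with its negation, we obtain a monotone circuit in the input literals with $2s$ nodes, depth $D$ and fan-out at most two. Its gates are ANDs of two distinct nodes and ORs of one or two nodes.

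*The model.* Replace each node by two *units*, a detector and a driver, joined by an edge of weight 3. Join the detector of each gate to the drivers of its inputs by edges of weight 1. Give a unit $U$ the threshold $\vartheta_U=5/2$ if it is a driver, $3/2$ if it is an AND detector, and $1/2$ otherwise. Each unit has at most three neighbors, with total weight at most 5.

A unit consists of $N$ spins, written here in $\{0,1\}$, so $n=4sN$. Replace each edge $UU'$ by a copy of the expander, and let the log-weight be

$$25\Big(\sum_{UU'}\frac{w_{UU'}}d\sum_{ij\in\text{expander}}y_{U,i}\,y_{U',j}-\sum_U\vartheta_U\sum_iy_{U,i}\Big).$$

To sample $u$, draw the input bits, fill both units of each true literal with ones, and set all other spins to zero. The stationary distribution of (1) is the law of the Gibbs sampler started from $u$ and run for $T$ steps, where $\mathbb P[T=j]=\epsilon(1-\epsilon)^j$ (Steinhardt and Liang, 2015).

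*Witnesses.* Fix the inputs. Call a unit true or false according to its node, and call a spin *wrong* if it differs from that value. Let $t_0=500n$. Each unit has a deadline and a set of witnesses:

- A false unit has deadline 0. Its witnesses are its false neighbors.
- A true input unit has deadline 0. Its witness is the other unit of its node.
- The detector of a true gate at depth $j$ has deadline $(2j-1)t_0$. Its witnesses are its true input drivers.
- The driver of that gate has deadline $2jt_0$. Its witness is its detector.

If $U$ has deadline $t_U$, its witnesses have deadlines at most $t'_U=\max(0,t_U-t_0)$. The witnesses of a true unit have total weight at least $\vartheta_U+1/2$. The true neighbors of a false unit have total weight at most $\vartheta_U-1/2$.

Suppose that every witness of $U$ has at most $\alpha N$ wrong spins. By (E), all but $3\alpha N/1000$ spins of $U$ then have conditional log-odds at least $25(1/2-10\alpha)=10$ in favor of the correct value. Let $X$ be the number of wrong spins in $U$. In one step, $X$ increases with probability at most $\alpha N/(100n)$ and decreases with probability at least $(X-\alpha N/100)/n$. Put $a=\alpha N/(5n)$. Considering the cases $X\ge\alpha N/2$ and $X<\alpha N/2$ separately gives

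$$\mathbb E\big[2^{X_{t+1}}\mid\text{past}\big]\le(1-a)2^{X_t}+2a\,2^{\alpha N/2}.\tag{5}$$

*No deadline is missed.* Let $T_*$ be the first time at which some unit, at or after its deadline, has more than $\alpha N$ wrong spins. Inequality (5) holds whenever $t'_U\le t<T_*$. Either $t_U=0$ and $X_0=0$, or $t_U-t'_U=t_0$. Since $(1-a)^{t_0}2^N\le1$, iterating (5) gives in both cases

$$\mathbb E\big[2^{X_t}\mathbf 1[T_*\ge t]\big]\le3\cdot2^{\alpha N/2}\qquad(t\ge t_U).$$

By Markov's inequality and a union bound over units, $\mathbb P[T_*=t]\le12s\,2^{-\alpha N/2}$ for every $t$. Hence $\mathbb P[T_*\le T]\le12s\,2^{-\alpha N/2}/\epsilon$, which is at most $\delta/2$ for a suitable $N=O(\log(s/\delta))$. Also $\mathbb P[T<2Dt_0]\le2Dt_0\epsilon=\delta/2$. Outside these two events, every driver has the correct majority at time $T$. ∎

**Proof of Theorem 9.** Let $\gamma=\min(1,\min_f(1-\lambda_2(P_f)))$. Every spectral gap is at most 2, so it suffices to show that $1/\gamma\ge D^2/(4L^2\log_2^2R)$. This is immediate if $\gamma<D^{-2}$ or $D<6L$, so assume neither holds.

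*Operators.* Define an isometry $V_f:\mathbb R^\Omega\to\mathbb R^{\Omega\times\Omega}$ by $(V_fv)(x,y)=v(x)\sqrt{P_f(y\mid x)}$. Let $S$ swap the two coordinates, and put

$$H_f=V_f^\top SV_f,\qquad\Gamma_f=2V_fV_f^\top-I,\qquad\psi_f=\sqrt{\pi_f},$$

where $\pi_f$ is the stationary distribution. By reversibility, $SV_f\psi_f=V_f\psi_f$, and $H_f$ is a symmetric matrix similar to $P_f$ with top eigenvector $\psi_f$.

The matrix $S\Gamma_f$ is orthogonal, with inverse $\Gamma_fS$, and $V_f^\top(S\Gamma_f+\Gamma_fS)=2H_fV_f^\top$. The recurrence for the Chebyshev polynomials $T_k$ therefore gives

$$T_k(H_f)=V_f^\top(S\Gamma_f)^kV_f.\tag{6}$$

For two tables, let $h_{f,g}(x)=\big\|\sqrt{P_f(\cdot\mid x)}-\sqrt{P_g(\cdot\mid x)}\big\|^2$. This is at most twice the total variation distance between the two laws. The matrices $V_f-V_g$ and $\Gamma_f-\Gamma_g$ are block diagonal in $x$, with blocks of squared norm at most $h_{f,g}(x)$ and $4h_{f,g}(x)$ respectively.

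*Planting a pointer chain.* Draw a table $g$, a row $i$ and labels $b_1,\dots,b_D$ independently and uniformly, and set $b_0=1$. Let $f_j$ be $g$ with the entry at $(i,k,b_{k-1})$ replaced by $b_k$ for every $k\le j$. Let $f=f_D$, and let $\mathcal G_j$ be the $\sigma$-field generated by $g,i,b_1,\dots,b_j$. Revealing the layers in order shows that $f$ is uniform and independent of $i$. Let $B\subseteq\Omega$ be the set of states with readout $(i,b_D)$. For a random vector $v$, write $\|v\|_*=(\mathbb E\|v\|^2)^{1/2}$.

*The old equilibrium overlaps the new one.* A step run on $g$ queries row $i$ with probability at most $q/R$, and otherwise it is also a run on $f$. Allowing for the simulation error, $\mathbb E[h_{f,g}(x)\mid g]\le6q/R$. With $a=\langle\psi_f,\psi_g\rangle$, we have

$$\gamma(1-a^2)\le\langle\psi_g,(I-H_f)\psi_g\rangle=\tfrac12\|(I-S)(V_f-V_g)\psi_g\|^2\le2\sum_x\pi_g(x)h_{f,g}(x).$$

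Thus $\mathbb E[1-a^2]\le12qD^2/R\le1/8$, and $a^2\ge1/2$ with probability at least $3/4$.

The readout is within $1/4$ of $p_f$, so in at least half of the rows the correct pair has mass at least $1/(2R)$. Since $i$ is independent of $f$, we have $\pi_f(B)\ge1/(2R)$ with probability at least $1/2$. Both events hold together with probability at least $1/4$, which gives

$$\|a\mathbf 1_B\psi_f\|_*\ge\frac1{4\sqrt R}.\tag{7}$$

*Low-degree polynomials do not find $b_D$.* Put $\nu=\sqrt{6q/W}$. We claim that for every $x$ and every $j\le D-L$,

$$\mathbb E\big[h_{f,f_{j+L}}(x)\mid\mathcal G_j\big]\le\nu^2.\tag{8}$$

To see this, run one step from $x$, answering round $l$ from $f_{j+l}$. The queries in that round depend only on $\mathcal G_{j+l-1}$ and the algorithm's coins. The tables $f_{j+l}$, $f_{j+L}$ and $f$ differ only at addresses $(i,k+1,b_k)$ with $k\ge j+l$. Each query hits such an address with probability at most $1/W$. If none does, the run agrees with the runs on both $f_{j+L}$ and $f$. The expected total variation distance is therefore at most $(q+2)/W$, which proves (8).

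Let $\ell=\lfloor(D-1)/L\rfloor-2$, so that $\ell\ge D/(2L)$. For $k\le\ell$, define

$$w_0=V_{f_L}\psi_g,\qquad w_k=S\Gamma_{f_{(k+1)L}}w_{k-1},\qquad v_k=V_{f_{(k+2)L}}^\top w_k.$$

Each $w_k$ is a $\mathcal G_{(k+1)L}$-measurable unit vector. Replace the factors in (6) one at a time, from right to left. By (8), each $V$ or $V^\top$ costs at most $\nu$ and each $\Gamma$ costs at most $2\nu$. Hence

$$\|T_k(H_f)\psi_g-v_k\|_*\le(2k+2)\nu.$$

The pair $(v_k,i)$ is independent of $b_D$, and $\|v_k\|\le1$. So $\|\mathbf 1_Bv_k\|_*\le W^{-1/2}\le\nu$.

Now let $Q$ be any polynomial of degree $\ell$ with $|Q|\le1$ on $[-1,1]$. Its Chebyshev coefficients are at most 2 in absolute value, so

$$\|\mathbf 1_BQ(H_f)\psi_g\|_*\le2\sum_{k=0}^\ell(2k+3)\nu\le2D^2\nu\le\frac1{20\sqrt R}.\tag{9}$$

*Conclusion.* Choose

$$Q(z)=T_\ell\Big(\frac{2z+\gamma}{2-\gamma}\Big)\Big/\,T_\ell\Big(\frac{2+\gamma}{2-\gamma}\Big).$$

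Then $Q(1)=1$ and $|Q|\le1$ on $[-1,1]$. The denominator is at least $T_\ell(1+\gamma)\ge\frac12(1+\sqrt\gamma)^\ell\ge2^{\ell\sqrt\gamma-1}$. So $|Q|\le2^{1-\ell\sqrt\gamma}$ on $[-1,1-\gamma]$, and

$$\|Q(H_f)\psi_g-a\psi_f\|\le2^{1-\ell\sqrt\gamma}.$$

Comparing with (7) and (9) gives $2^{1-\ell\sqrt\gamma}\ge1/(5\sqrt R)$. Therefore $\ell\sqrt\gamma\le\log_2(10\sqrt R)\le\log_2R$, and the theorem follows from $\ell\ge D/(2L)$. ∎

**Proof of Corollary 10.** Let $P_f=e^{n(A_f-I)}$, which updates each variable at rate one for one unit of time. It is reversible, and $1/(1-\lambda_2(P_f))=1/(1-e^{-1/\tau})\le1+\tau$.

To simulate it, first draw all update times. Define the *level* of an update as the length of the longest time-ordered sequence of updates ending with it in which consecutive variables are equal or share a factor. Executing the updates level by level gives the same result as executing them in time order.

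With $r=\log^cD$, each level takes one round of $O(nr)$ queries. The probability that some level exceeds $L$ is at most $nr^{2L}/(L+1)!$. This is below $1/W$ for some $L=O(r^2+\log(nW))$. Thus $L=\log^{O(1)}D$ and $q=D^c\log^{O(1)}D$, so $R\ge100qD^2$ for large $D$. Theorem 9 now applies. ∎
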